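# The Price of Ignoring Temporal Dependence in Minimax Regret Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the classical linear quadratic regulator (LQR) loses, in worst-case expected regret, by treating disturbances as independent when their dependence across time is unknown. The system is linear and time varying, with $n$ states and horizon $T$. We consider every ambiguity set that allows blocks of disturbances to be decorrelated, such as the set of all joint distributions with prescribed zero-mean marginals. For each such set, the LQR is within a factor $\min\{9n^2,(1+\log_2T)^2\}$ of the minimax regret over all causal controllers, linear or not. This order is tight for all $n$ and $T$. When only the stage covariances are prescribed, the best constant in terms of $n$ is exactly $4n^2$, and the best constant in terms of $T$ is exactly the squared norm of triangular truncation. For type-2 Wasserstein balls around independent zero-mean noise, the best constants exceed these by at most one. The proofs rest on a matrix-weighted variation inequality and on a sharp time-varying form of the bound of an operator norm by twice the sum of the Hankel singular values.

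## I. Introduction

Regret optimal control compares a causal controller with one that sees the whole disturbance trajectory in advance. For linear quadratic problems with energy-bounded disturbances, the optimal controllers were found in [2], [3]. Al Taha, Yan, and Bitar [1] introduced a distributionally robust version, which minimizes the largest expected regret over an ambiguity set. They solved it over linear controllers and Wasserstein balls by semidefinite programming. Later work treats partial observation [4], infinite horizons [5], and moment-based ambiguity sets [6].

The motivating example in [1] contains a coincidence. The system runs for one period, the marginal distributions are known, and the correlation is not. The minimax regret controller turns out to be the one designed for zero correlation, which is the ordinary LQR. We ask what remains of this for general systems. *If the temporal dependence of the disturbances is unknown, how far from minimax is the controller that assumes there is none?*

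We have not found this question in the literature. The LQR appears in [6] as the large-radius limit for one particular ambiguity set. Martin and Belgioioso [7] bound the opposite loss, namely the cost of being robust. Fiechtner and Blanchet [8] study independent disturbances and a causal benchmark. Closest in spirit is the price of correlations of Agrawal et al. [9], which concerns costs in static problems. In control, the robust competitor can also use the dependence to predict future disturbances.

One special case can be assembled from known results. For time-invariant systems with an infinite horizon and energy-bounded disturbances, a factor $4n^2$ follows from the Nehari reduction in [2] and the Enns–Glover bound by twice the sum of the Hankel singular values [10], [11]. The time-varying versions of that bound in [12], [13] deteriorate as the singular values fluctuate. Moreover, the worst-case regret over a general ambiguity set is not an operator norm, and the minimax controller need not be linear.

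*Summary of contributions.* Theorem 1 bounds the loss of the LQR against all causal controllers under one closure condition on the ambiguity set. The bound involves only $n$ and $T$, and needs no stability, controllability, or tail assumption. Theorem 3 extends the Enns–Glover norm bound to time-varying systems with the same constant. From it we obtain the constant $4n^2$ for prescribed covariances (Theorem 4) and $1+4n^2$ for Wasserstein balls (Theorem 5). Theorem 6 gives the corresponding lower bounds.

Section II sets up the problem, and Section III adds a second period to the example of [1]. Sections IV and V prove the upper and lower bounds. Section VI lists what remains open.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the sum of the singular values. For a matrix $X\succeq0$ and a square-integrable random vector $z$, let $|z|_X:=(\mathbb E[z^\top Xz])^{1/2}$. Block matrices are indexed by $0,\dots,T-1$. All distributions have finite second moments.

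## II. Problem Formulation

### A. System Model

The state $x_t\in\mathbb R^n$ evolves as
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1,$$
with input $u_t\in\mathbb R^m$. Let $w:=(w_0,\dots,w_{T-1})$. The distribution $P$ of $(x_0,w)$ lies in a nonempty *ambiguity set* $\mathcal P$. So that the LQR is defined, we take the cost in [1] to be separable across stages:
$$J=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big),\qquad Q_t\succeq0,\quad R_t\succ0 .$$

### B. Causal Controllers and the LQR

A *causal controller* chooses $u_t$ as a Borel function of $(x_0,w_0,\dots,w_{t-1})$. Starting from $S_T:=Q_T$, define
$$H_t:=R_t+B_t^\top S_{t+1}B_t,\qquad L_t:=H_t^{-1}B_t^\top S_{t+1}A_t,$$
$$\Phi_t:=A_t-B_tL_t,\qquad S_t:=Q_t+A_t^\top S_{t+1}\Phi_t .$$
The LQR is $u_t=-L_tx_t$. It is optimal when $x_0,w_0,\dots,w_{T-1}$ are independent and the disturbances have zero mean.

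We describe a controller by its deviation $v_t:=H_t^{1/2}(u_t+L_tx_t)$ from the LQR. The map $u\mapsto v$ is a bijection that preserves causality in both directions.

### C. Minimax Regret

The *regret* is the cost incurred minus the least cost achievable for the same $(x_0,w)$. It has the following known form (see [15], for example):
$$\text{regret}=\|v+Fw\|^2,\qquad F_{ts}:=\begin{cases}H_t^{-1/2}B_t^\top\Phi_{t+1}^\top\cdots\Phi_s^\top S_{s+1},&t\le s,\\ 0,&t>s.\end{cases}\tag{1}$$
To check (1), let $p_t:=\sum_{s\ge t}\Phi_{t+1}^\top\cdots\Phi_s^\top S_{s+1}w_s$. Set $f_t(x):=x^\top S_tx+2x^\top\Phi_t^\top p_t$ and $f_T(x):=x^\top Q_Tx$. Completing the square shows that
$$x_t^\top Q_tx_t+u_t^\top R_tu_t+f_{t+1}(x_{t+1})-f_t(x_t)-\|v_t+(Fw)_t\|^2$$
depends only on $w$. Summing over $t$, and noting that a noncausal controller can take $v=-Fw$, gives (1).

We compare the two quantities
$$\mathcal R^\star:=\inf_{v\text{ causal}}\ \sup_{P\in\mathcal P}\mathbb E_P\|v+Fw\|^2,\qquad \mathcal R^{\rm LQR}:=\sup_{P\in\mathcal P}\mathbb E_P\|Fw\|^2 .$$

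The state dimension enters through one property of $F$. Let $\mathcal U_n$ be the closure of the set of block upper triangular matrices $G$ that satisfy
$$G_{ts}=a_t^\top b_s\qquad(t\le s)\tag{2}$$
for some matrices $a_t,b_s$ with $n$ rows. If every $\Phi_t$ is invertible, then $F$ has the form (2), because $\Phi_{t+1}^\top\cdots\Phi_s^\top=\Psi_t^{-1}\Psi_s$ with $\Psi_t:=\Phi_1^\top\cdots\Phi_t^\top$. Invertible matrices are dense, so $F\in\mathcal U_n$ for every system.

## III. Motivating Example

### A. System Description

We run the scalar system of [1, Sec. III] for two periods:
$$x_{t+1}=x_t+u_t+w_t,\qquad J=x_2^2+2u_0^2+2u_1^2 .$$
The variables $x_0,w_0,w_1$ have zero mean and unit variance, and nothing else is known. By (1), the regret is
$$\Big(v_0+\frac{w_0+w_1}{\sqrt6}\Big)^2+\Big(v_1+\frac{w_1}{\sqrt3}\Big)^2 .$$
Let $\rho:=\mathbb E[w_0w_1]$. The controller $u_0=-x_0/4$, $u_1=-(x_1+kw_0)/3$ has expected regret $\big(2+k^2+(1-2k)\rho\big)/3$. Table I compares three choices of $k$.

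| Method | Gain $k$ | Expected regret | Maximum over $\rho$ |
|---|---|---|---|
| LQR | $0$ | $(2+\rho)/3$ | $1$ |
| Best gain for known $\rho$ | $\rho$ | $(2+\rho-\rho^2)/3$ | $3/4$ |
| Minimax regret | $1/2$ | $3/4$ | $3/4$ |

*Table I. Three controllers for the two-period system.*

### B. Discussion

Suppose that $(w_0,w_1)$ is Gaussian with $\rho=1/2$ and is independent of $x_0$. The best causal $v_t$ is minus the conditional mean of $(Fw)_t$, which gives $k=1/2$. This controller has the same expected regret under every admissible distribution, so it is minimax among all causal controllers.

The coincidence in [1] therefore ends at the second period, where $\mathcal R^{\rm LQR}/\mathcal R^\star=4/3$. Theorem 4 will show that, with prescribed covariances, no two-period system has a larger ratio, and no scalar system has a ratio above $4$ at any horizon.

## IV. Upper Bounds on the Regret of the LQR

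### A. General Ambiguity Sets

A *partition* of $\{0,\dots,T-1\}$ will always be a partition into intervals. For an interval $\mathcal I$, let $w_{\mathcal I}:=(w_s)_{s\in\mathcal I}$.

**Assumption 1 (Decorrelation).** For every $P\in\mathcal P$ and every partition, there is a $P'\in\mathcal P$ such that each interval $\mathcal I$ of the partition satisfies
$$\mathbb E_{P'}\big[w_{\mathcal I}\mid x_0,(w_s)_{s<\min\mathcal I}\big]=0,\qquad \mathbb E_{P'}[w_{\mathcal I}w_{\mathcal I}^\top]=\mathbb E_P[w_{\mathcal I}w_{\mathcal I}^\top].$$

Two broad families satisfy this assumption.

(a) *Sets defined by marginals.* Let $\mathcal P$ consist of all distributions whose marginals for $x_0,w_0,\dots,w_{T-1}$ lie in given sets, with every allowed marginal of $w_t$ having zero mean. Take $P'$ to be the product of the laws of $x_0$ and of the blocks $w_{\mathcal I}$ under $P$.

(b) *Convex sets invariant under each sign change $w_t\mapsto-w_t$.* Obtain $P'$ by multiplying the blocks by independent random signs. This family includes the set of all distributions on an energy ball or on a product of symmetric sets, so it covers adversarial disturbances.

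The main step is the following inequality. Its proof starts with the stopping-time decomposition that is standard for scalar Hardy inequalities. It then removes one dimension on each piece by a Schur complement.

**Lemma 1 (Variation Inequality).** Let $X(\tau)$, $\tau\in[\alpha,\beta]$, be a continuous, piecewise $C^1$ path of positive definite $n\times n$ matrices with $X'\succeq0$. Let $y(\tau)$ be a step function whose values are square-integrable random vectors in $\mathbb R^n$. Define
$$N^2:=\int_\alpha^\beta|y(\tau)-y(\beta)|^2_{X'(\tau)}\,d\tau,\qquad V^2:=\sup\sum_j|y(\tau_j)-y(\tau_{j+1})|^2_{X(\tau_j)},$$
where the supremum is over finite sequences $\alpha=\tau_0<\tau_1<\dots<\tau_l=\beta$. Then $N\le3nV$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Set $t_0:=\alpha$. Let $t_{j+1}$ be the first time after $t_j$ at which $X\succeq4X(t_j)$, or $\beta$ if there is none. Since $X$ is bounded, $t_q=\beta$ for some finite $q$. By construction and continuity:

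(i) $X(t_{j+1})\succeq4X(t_j)$ whenever $j+1<q$;

(ii) for each $j<q$, some $\xi\ne0$ satisfies $\xi^\top X(t_{j+1})\xi\le4\,\xi^\top X(t_j)\xi$.

Let $N_j$ and $V_j$ be the quantities $N$ and $V$ for the interval $[t_j,t_{j+1}]$. Concatenating sequences gives $\sum_jV_j^2\le V^2$. With $z_j:=y(t_j)-y(\beta)$, Minkowski's inequality yields
$$N\le\Big(\sum_{j<q}N_j^2\Big)^{1/2}+\Big(\sum_{j<q}|z_{j+1}|^2_{X(t_{j+1})-X(t_j)}\Big)^{1/2}.\tag{3}$$

We first bound the second sum. Define $\zeta,\eta\in\mathbb R^q$ by $\zeta_j:=|z_j|_{X(t_j)}$ and $\eta_j:=|z_{j+1}|_{X(t_j)}$. Since $z_q=0$, the sum is at most $\|\zeta\|^2-\|\eta\|^2$, and (i) gives $\|\eta\|\le\|\zeta\|/2$. The triangle inequality gives $\|\zeta\|-\|\eta\|\le\|\zeta-\eta\|\le V$. Hence
$$\|\zeta\|^2-\|\eta\|^2\le3\big(\|\zeta\|-\|\eta\|\big)^2\le3V^2 .\tag{4}$$

Next, fix $j$ and take $\xi$ from (ii). On $[t_j,t_{j+1}]$, define
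$$g:=\xi^\top X\xi,\qquad \Pi:=I-\frac{\xi\xi^\top X}{g},\qquad \hat X:=\Pi^\top X\Pi=X-\frac{X\xi\xi^\top X}{g}.$$
Then $0\preceq\hat X\preceq X$, and the kernel of $\hat X$ is spanned by $\xi$. The range of $\Pi'$ lies in the span of $\xi$, and $\xi^\top X\Pi=0$. Therefore
$$\hat X'=\Pi^\top X'\Pi\succeq0 .$$
Let the columns of $U$ be an orthonormal basis of $\xi^\perp$, and set $\tilde X:=U^\top\hat XU$, so that $\hat X=U\tilde XU^\top$. The pair $(\tilde X,U^\top y)$ satisfies the hypotheses of the lemma in dimension $n-1$. Its value of $V$ is at most $V_j$, because $\hat X\preceq X$.

For $z:=y(\tau)-y(t_{j+1})$, write $z=\Pi z+\xi\,(\xi^\top Xz)/g$. Since $(\xi^\top Xz)^2\le g\,z^\top Xz$,
$$|z|_{X'}\le|U^\top z|_{\tilde X'}+\sqrt{g'/g}\;|z|_X .$$
We have $|z|_{X(\tau)}\le V_j$ by the definition of $V_j$, and $\int_{t_j}^{t_{j+1}}g'/g\le\ln4$ by (ii). Minkowski's inequality and the induction hypothesis give
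$$N_j\le\big(3(n-1)+\sqrt{\ln4}\big)V_j .$$
Substituting this and (4) into (3) completes the induction, since $\sqrt{\ln4}+\sqrt3<3$. ∎

**Theorem 1 (Price of Ignoring Dependence).** Under Assumption 1,
$$\mathcal R^{\rm LQR}\le\min\big\{9n^2,\ (1+\lfloor\log_2T\rfloor)^2\big\}\,\mathcal R^\star .$$

*Proof.* Fix $P\in\mathcal P$. For an interval $\mathcal I$ and $t\le\min\mathcal I$, let $d_{t,\mathcal I}:=\sum_{s\in\mathcal I}F_{ts}w_s$. Define
$$\mathcal V:=\max_{\text{partitions}}\ \sum_{\mathcal I}\ \sum_{t\le\min\mathcal I}\mathbb E_P\|d_{t,\mathcal I}\|^2 .$$

First, we show that $\mathcal V\le\mathcal R^\star$. Take a maximizing partition, the distribution $P'$ from Assumption 1, and any causal controller with finite expected regret under $P'$. For each $t$,
$$v_t+(Fw)_t=e_t+\sum_{\mathcal I:\,\min\mathcal I\ge t}d_{t,\mathcal I},$$
where $e_t$ depends only on $x_0$ and on the disturbances that precede all intervals in the sum. All terms are square integrable, and the conditional mean property makes them mutually orthogonal under $P'$. Each $d_{t,\mathcal I}$ has the same second moment under $P'$ and $P$. Summing over $t$ gives $\mathbb E_{P'}\|v+Fw\|^2\ge\mathcal V$.

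Next, we show that $\mathbb E_P\|Fw\|^2\le9n^2\mathcal V$. Both sides are continuous in $F$, so we may assume that $F$ has the form (2). For $\varepsilon>0$, let
$$X_k:=\varepsilon I+\sum_{t\le k}a_ta_t^\top,\qquad y_k:=\sum_{s\ge k}b_sw_s,$$
with $X_{-1}=\varepsilon I$ and $y_T=0$. On $[0,T]$, set $y(\tau):=y_{\lfloor\tau\rfloor}$, and let $X(\tau)$ run linearly from $X_{k-1}$ to $X_k$ on $[k,k+1]$. In Lemma 1 we then have
$$N^2=\sum_k\mathbb E_P\|a_k^\top y_k\|^2=\mathbb E_P\|Fw\|^2 .$$
A term in the definition of $V^2$ vanishes unless $k:=\lfloor\tau_j\rfloor$ is smaller than $l:=\lfloor\tau_{j+1}\rfloor$. In that case, with $\mathcal I=\{k,\dots,l-1\}$, the term is at most
$$|y_k-y_l|_{X_k}^2=\sum_{t\le k}\mathbb E_P\|d_{t,\mathcal I}\|^2+\varepsilon\,\mathbb E_P\|y_k-y_l\|^2 .$$
These intervals form one of finitely many partitions, so $V^2\le\mathcal V+O(\varepsilon)$. Apply Lemma 1 and let $\varepsilon\to0$.

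Finally, we bound $\mathbb E_P\|Fw\|^2$ in terms of $T$ by the dyadic argument of Rademacher and Menshov (cf. [16]). For $\ell=0,\dots,\lfloor\log_2T\rfloor$, the partition of level $\ell$ cuts the horizon into intervals of length $2^\ell$, starting from the right, with the leftmost one possibly shorter. The binary expansion of $T-t$ splits $\{t,\dots,T-1\}$ into at most one interval of each level. Thus $Fw=\sum_\ell z^\ell$, where each $z^\ell_t$ is either zero or $d_{t,\mathcal I}$ for a single interval $\mathcal I$ of level $\ell$. It follows that $\mathbb E_P\|z^\ell\|^2\le\mathcal V$, and hence
$$\mathbb E_P\|Fw\|^2\le(1+\lfloor\log_2T\rfloor)^2\,\mathcal V .$$
Taking the supremum over $P$ proves the theorem. ∎

For $T=1$ the factor is one, which explains the example in [1].

The theorem also bounds worst-case cost. The minimax expected cost is at least $\mathcal R^\star$, and it is at least the worst-case expected noncausal cost. So if $C$ is the factor in Theorem 1, the LQR is within $1+C$ of the minimax expected cost.

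### B. A Hankel Singular Value Bound for Time-Varying Systems

Exact constants require a sharper tool. For a block upper triangular matrix $G$, define its *Hankel blocks* and its *Hankel norm* by
$$\Gamma_k(G):=(G_{ts})_{t\le k\le s},\qquad h(G):=\max_k\|\Gamma_k(G)\| .$$
We use the following classical result.

**Theorem 2 (Distance Formula, [17]).** The minimum of $\|G+K\|$ over strictly block lower triangular matrices $K$ equals $h(G)$.

The next theorem compares $G$ itself with its Hankel blocks. Its time-invariant counterpart is the bound of [10], [11]. When (2) holds with $n=1$, it is a discrete form of the weighted Hardy inequality in [14].

**Theorem 3 (Twice the Sum of the Hankel Singular Values).** Every block upper triangular matrix $G$ satisfies
$$\|G\|\le2\max_k\|\Gamma_k(G)\|_* .$$

*Proof.* Write $G_{ts}=a_t^\top b_s$, where $a_t^\top$ is the $t$-th block row of the identity and $b_s$ is the $s$-th block column of $G$. Fix a vector $w$. Define step functions on $[0,2T)$ by
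$$(a,b,\omega):=\begin{cases}(a_k,0,0)&\text{on }[2k,2k+1),\\ (0,b_k,w_k)&\text{on }[2k+1,2k+2).\end{cases}$$
For $\varepsilon>0$, let
$$X(\tau):=\varepsilon I+\int_0^\tau aa^\top,\qquad Y(\tau):=\varepsilon I+\int_\tau^{2T}bb^\top,\qquad y(\tau):=\int_\tau^{2T}b\,\omega .$$
Then $\int\|a^\top y\|^2=\|Gw\|^2$ and $\int\|\omega\|^2=\|w\|^2$. Set
$$\gamma:=2\max_\tau\operatorname{Tr}\big((Y^{1/2}XY^{1/2})^{1/2}\big).$$
This trace is symmetric in $X$ and $Y$ and nondecreasing in each. Its maximum is therefore attained at some $\tau=2k+1$. At such a point it tends to $\|\Gamma_k(G)\|_*$ as $\varepsilon\to0$, because $\Gamma_k(G)=[a_0\cdots a_k]^\top[b_k\cdots b_{T-1}]$. It thus suffices to prove that $\|Gw\|\le\gamma\|w\|$.

As a storage function, we use the matrix geometric mean of $X$ and $Y^{-1}$,
$$Z:=Y^{-1/2}(Y^{1/2}XY^{1/2})^{1/2}Y^{-1/2}\succ0 .$$
It is continuous and piecewise smooth, and it satisfies $ZYZ=X$. The matrix $\Omega:=ZY$ is similar to $(Y^{1/2}XY^{1/2})^{1/2}$, so its eigenvalues are positive and $2\operatorname{Tr}\Omega\le\gamma$. Differentiating $ZYZ=X$ gives
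$$\Omega Z'+Z'\Omega^\top=aa^\top+Zbb^\top Z=:D .$$
For $\delta>0$, the Lyapunov equation $\Omega W+W\Omega^\top=D+\delta I$ has a unique solution $W\succ0$, and $W\to Z'$ as $\delta\to0$. Multiplying this equation by $W^{-1}$ and taking traces gives
$$\operatorname{Tr}\big(W^{-1/2}(D+\delta I)W^{-1/2}\big)=2\operatorname{Tr}\Omega\le\gamma .$$
Hence $D+\delta I\preceq\gamma W$, and in the limit $D\preceq\gamma Z'$. Since $y'=-b\omega$,
$$\gamma\,(y^\top Zy)'\ \ge\ \|a^\top y\|^2+\|b^\top Zy\|^2-2\gamma\,\omega^\top b^\top Zy\ \ge\ \|a^\top y\|^2-\gamma^2\|\omega\|^2 .$$
The integral of the left side is nonpositive, because $y(2T)=0$. Therefore $\|Gw\|^2\le\gamma^2\|w\|^2$. ∎

Let $c_T$ be the largest norm of the upper triangular part, diagonal included, of a $T\times T$ matrix of norm one. It is known that $c_1=1$, $c_2=2/\sqrt3$, and $c_T\sim(\ln T)/\pi$ [18].

The same constant applies to a block matrix $M$. Given block vectors $y$ and $z$, write $y_t=\|y_t\|\hat y_t$ and $z_s=\|z_s\|\hat z_s$ with unit vectors $\hat y_t,\hat z_s$. Then apply the scalar bound to the matrix $(\hat y_t^\top M_{ts}\hat z_s)$, whose norm is at most $\|M\|$.

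The Hankel blocks of a matrix in $\mathcal U_n$ have rank at most $n$. Theorems 2 and 3 therefore give
$$\|G\|\le\kappa\,h(G)\quad\text{for all }G\in\mathcal U_n,\qquad \kappa:=\min\{2n,c_T\}.\tag{5}$$

### C. Prescribed Covariances

The next result covers the ambiguity set of Section III. It also covers the set of all joint distributions with prescribed zero-mean Gaussian marginals.

**Theorem 4 (Prescribed Covariances).** Suppose that $\mathbb E_P[w_tw_t^\top]\preceq\Sigma_t$ for all $t$ and all $P\in\mathcal P$. Suppose also that every zero-mean Gaussian law of $w$ with stage covariances $\Sigma_t$ occurs in $\mathcal P$, with $x_0$ independent of $w$. Then
$$\mathcal R^{\rm LQR}\le\min\{4n^2,c_T^2\}\,\mathcal R^\star .$$

*Proof.* Let $C:=\operatorname{diag}(\Sigma_t^{1/2})$ and $G:=FC\in\mathcal U_n$. Let $\mathcal M$ be the compact convex set of positive semidefinite matrices whose diagonal blocks are identities.

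For $M\in\mathcal M$, take $w=Cg$ with $g\sim\mathcal N(0,M)$ independent of $x_0$. A causal controller is a causal function of $(x_0,g)$, and Gaussian conditional means are linear. With $K$ ranging over strictly block lower triangular matrices, it follows that
$$\mathcal R^\star\ge\max_{M\in\mathcal M}\inf_K\operatorname{Tr}\big((G+K)M(G+K)^\top\big)=\inf_K\max_{M\in\mathcal M}\operatorname{Tr}\big((G+K)M(G+K)^\top\big).$$
The equality is Sion's minimax theorem [19].

Since $M=I$ is strictly feasible, semidefinite duality shows that the inner maximum on the right is the least trace of a block diagonal matrix $\Lambda\succeq(G+K)^\top(G+K)$. For any $\delta>0$, we can therefore choose $K$ and such a $\Lambda\succ0$ with $\operatorname{Tr}\Lambda\le\mathcal R^\star+\delta$. Then
$$h(G\Lambda^{-1/2})\le\|(G+K)\Lambda^{-1/2}\|\le1 .$$
Applying (5) to $G\Lambda^{-1/2}\in\mathcal U_n$ gives $G^\top G\preceq\kappa^2\Lambda$.

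Now let $P\in\mathcal P$ be arbitrary, and set $g:=C^\dagger w$, where $\dagger$ denotes the pseudoinverse. Then $w=Cg$ almost surely and $\mathbb E_P[g_tg_t^\top]\preceq I$. Hence
$$\mathbb E_P\|Fw\|^2\le\kappa^2\,\mathbb E_P[g^\top\Lambda g]\le\kappa^2(\mathcal R^\star+\delta).$$
Letting $\delta\to0$ finishes the proof. ∎

### D. Wasserstein Balls

The type-2 Wasserstein ball of radius $r$ around $P_0$ consists of the distributions that can be coupled with $P_0$ at mean squared distance at most $r^2$. It is the main ambiguity set in [1].

**Theorem 5 (Wasserstein Balls).** Let $\mathcal P$ be this ball, and suppose that $\mathbb E_{P_0}[w_t\mid x_0,w_0,\dots,w_{t-1}]=0$ for all $t$. With $\mathcal R_0:=\mathbb E_{P_0}\|Fw\|^2$,
$$\mathcal R_0+r^2h(F)^2\ \le\ \mathcal R^\star\ \le\ \mathcal R^{\rm LQR}\ \le\ \big(\sqrt{\mathcal R_0}+\kappa\,r\,h(F)\big)^2 .$$
In particular, for every radius,
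$$\mathcal R^{\rm LQR}\le\big(1+\min\{4n^2,c_T^2\}\big)\mathcal R^\star .$$

*Proof.* The upper bound follows from Minkowski's inequality and (5).

For the lower bound, choose $k$ and a unit vector $z$, supported on the times $s\ge k$, such that $\sum_{t\le k}\|(Fz)_t\|^2=h(F)^2$. Let $(x_0,w^0)\sim P_0$, and let $\sigma$ be an independent uniform random sign. With $w:=w^0+r\sigma z$, the law of $(x_0,w)$ belongs to $\mathcal P$.

Let $\mathcal F_t$ be generated by $x_0,w^0_0,\dots,w^0_{t-1}$ and, when $t>k$, also by $\sigma$. Every causal $v_t$ is $\mathcal F_t$-measurable. Hence
$$\mathbb E\|v_t+(Fw)_t\|^2\ge\mathbb E\big\|(Fw)_t-\mathbb E[(Fw)_t\mid\mathcal F_t]\big\|^2=\mathbb E\|(Fw^0)_t\|^2+r^2\|(Fz)_t\|^2\,1_{\{t\le k\}} .$$
Summing over $t$ gives the lower bound. The last claim follows from the Cauchy–Schwarz inequality. ∎

### E. Correlated Nominal Models

The proofs above use only (1) and $F\in\mathcal U_n$. They therefore extend to disturbances $w=\mu(x_0)+We$, where $\mu$ is known, $W$ is known, invertible, and block lower triangular, and the hypotheses are imposed on the law of $(x_0,e)$.

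To see this, split $FW=\tilde F+K$ into its block upper triangular and strictly lower triangular parts. Replacing $b_s$ in (2) by $\sum_{j\ge s}b_jW_{js}$ shows that $\tilde F\in\mathcal U_n$. Thus Theorems 1, 4, and 5 hold, with $\tilde F$ in place of $F$, for the certainty equivalent controller $v=-F\mu(x_0)-Ke$. The constants do not depend on the order of $W$.

For example, take the relative entropy ball $\{P:\mathrm{KL}(P\|P_0)\le r\}$ around any nondegenerate Gaussian $P_0$. It is convex and invariant under sign changes of the nominal innovations $e_t$. Certainty equivalence is therefore within $9n^2$ of the minimax regret at every radius.

This extension does not cover Wasserstein balls around correlated nominal laws when distance is measured in the original coordinates. Take $T=n=m=1$ and regret $(v_0+w_0)^2$, with nominal law $w_0\sim\mathcal N(0,1)$ and $x_0=\varepsilon w_0$. The certainty equivalent controller $v_0=-x_0/\varepsilon$ has worst-case regret at least $r^2/\varepsilon^2$, whereas $\mathcal R^\star\le(1+r)^2$.

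## V. Worst-Case Systems

We now construct systems that approach the upper bounds. The main construction uses widely separated time scales, the familiar extremal case of the time-invariant bound in [10], [11].

**Theorem 6 (Lower Bounds).** Consider either ambiguity sets with prescribed zero-mean Gaussian marginals, or Wasserstein balls around the standard Gaussian. In each case, the supremum of $\mathcal R^{\rm LQR}/\mathcal R^\star$ over single-input systems and ambiguity sets is at least

(i) $4n^2$, when $n$ is fixed and $T$ is free;

(ii) $\min\{n,\lfloor\log_4T\rfloor\}^2/126$, when both are fixed;

(iii) $c_T^2$, when $T$ is fixed and $n$ is free.

Time-invariant systems suffice for (i) and (ii).

*Proof.* First, we realize a prescribed closed loop. Given matrices $\Phi_t$ and vectors $B_t$ with $\Phi_t^\top(I+B_tB_t^\top)\Phi_t\preceq I$, set
$$A_t:=(I+B_tB_t^\top)\Phi_t,\qquad Q_t:=I-A_t^\top\Phi_t,\qquad R_t:=1,\qquad Q_T:=I .$$
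Backward induction gives $S_t=I$ and $L_t=B_t^\top\Phi_t$, so the closed-loop matrix is indeed $\Phi_t$. Hence
$$F_{ts}=(1+\|B_t\|^2)^{-1/2}B_t^\top\Phi_{t+1}^\top\cdots\Phi_s^\top\qquad(t\le s).$$
Choose nonzero vectors $\beta_s\in\mathbb R^n$, and let $G_{ts}:=F_{ts}\beta_s$. Assume that $G\neq0$. We claim that, for both kinds of ambiguity set, the supremum is at least $\|G\|^2/h(G)^2$.

For prescribed marginals, take $y\in\mathbb R^T$ with nonzero entries, and prescribe $w_s=\beta_sg_s$ with $g_s\sim\mathcal N(0,y_s^2)$. The controller $v=Kg$, with $K$ from Theorem 2, shows that $\mathcal R^\star\le h(G)^2\|y\|^2$. Taking $g$ to be $y$ times a single standard Gaussian shows that $\mathcal R^{\rm LQR}\ge\|Gy\|^2$. Let $y$ approach a leading right singular vector of $G$.

For Wasserstein balls, perturbing the nominal disturbance by $\pm r$ times a leading right singular vector of $F$, with a random sign, gives $\mathcal R^{\rm LQR}\ge r^2\|F\|^2$. Theorem 2 and Minkowski's inequality give $\mathcal R^\star\le(r\,h(F)+O(1))^2$. As $r\to\infty$, the lower limit of the ratio is thus at least $\|F\|^2/h(F)^2$. A change of state coordinates $x_{s+1}=C_s\tilde x_{s+1}$ produces a system in which $F$ is replaced by $F\operatorname{diag}(C_s)$. Letting the invertible matrices $C_s$ tend to $[\beta_s\ 0\ \cdots\ 0]$ proves the claim.

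Next, we prove (i) and (ii). Fix $\theta\in(0,1)$ and $1\le q\le n$, and let
$$\lambda_i:=\frac{1-\theta^{2i}}{1+\theta^{2i}} .$$
Take $\Phi_t=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $B_t=\delta\mathbf 1$, where $\mathbf 1$ is the all-ones vector and $\delta>0$ is small. A suitable constant choice of $\beta_s$ gives
$$G_{ts}=\sum_{i=1}^q(1-\lambda_i^2)\lambda_i^{s-t}\qquad(t\le s).$$
Consider the unit vectors $\varphi_i:=\sqrt{1-\lambda_i^2}\,(1,\lambda_i,\lambda_i^2,\dots)$ in $\ell^2$. Up to the order of its rows, each Hankel block of $G$ is a submatrix of $\sum_{i\le q}\varphi_i\varphi_i^\top$. This operator has the same norm as the Gram matrix with entries
$$\langle\varphi_i,\varphi_j\rangle=\frac{2\theta^{i+j}}{\theta^{2i}+\theta^{2j}}\le2\theta^{|i-j|}.$$
Bounding the row sums of the Gram matrix, and summing the rows of $G$, we obtain
$$h(G)\le1+\frac{4\theta}{1-\theta},\qquad (G\mathbf 1)_t=\sum_{i=1}^q(1+\lambda_i)(1-\lambda_i^{T-t}).$$
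We also have $\|G\|^2\ge\|G\mathbf 1\|^2/T$.

For (i), take $q=n$. As $T\to\infty$, $\|G\mathbf 1\|^2/T$ tends to $\big(\sum_i(1+\lambda_i)\big)^2$. As $\theta\to0$, this tends to $4n^2$, while the bound on $h(G)$ tends to one.

For (ii), we may assume that $T\ge4$. Take $\theta=1/2$ and $q=\min\{n,\lfloor\log_4T\rfloor\}$. Then $h(G)\le5$, and $\lambda_i\le e^{-2\cdot4^{-i}}\le e^{-2/T}$ for $i\le q$. At least $T/2$ indices satisfy $T-t\ge T/2$, and for these $(G\mathbf 1)_t\ge q(1-1/e)$. Hence
$$\frac{\|G\|^2}{h(G)^2}\ge\frac{q^2(1-1/e)^2}{50}\ge\frac{q^2}{126}.$$

Finally, for (iii), take $n=T$ and $\Phi_t=I/2$, and let $B_0,\dots,B_{T-1}$ be the coordinate vectors. Then $G_{ts}=2^{t-s-1/2}(\beta_s)_t$ for $t\le s$. Thus $G$ can be any upper triangular matrix with nonzero diagonal entries. By Theorem 2 and continuity, the supremum of $\|G\|/h(G)$ over such matrices is $c_T$. ∎

Prescribed Gaussian marginals satisfy both Assumption 1 and the hypotheses of Theorem 4. So the largest ratio under Assumption 1 is of order $\min\{n,1+\log T\}^2$, and neither constant in Theorem 4 can be lowered. The example of Section III attains $c_2^2=4/3$.

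## VI. Conclusion

When the temporal dependence of the disturbances is unknown, the LQR is exactly minimax for one period. At every horizon, it is minimax up to a factor that depends only on the state dimension. Under Assumption 1, a distributionally robust design can reduce worst-case regret by a large factor $C$ only if the system has $\Omega(\sqrt C)$ states and the horizon is exponential in $\sqrt C$.

Two gaps in the constants remain. The best horizon-free constant under Assumption 1 lies between $4n^2$ and $9n^2$, and for the Wasserstein balls of Theorem 5 it lies between $4n^2$ and $4n^2+1$. We have also left open the corresponding question for noisy measurements.

## References

[1] F. Al Taha, S. Yan, and E. Bitar, "A distributionally robust approach to regret optimal control using the Wasserstein distance," *Proc. IEEE CDC*, 2023. arXiv:2304.06783.

[2] O. Sabag, G. Goel, S. Lale, and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

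[3] G. Goel and B. Hassibi, "Regret-optimal estimation and control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] J. Hajar, T. Kargin, and B. Hassibi, "Wasserstein distributionally robust regret-optimal control under partial observability," *Proc. Allerton Conf.*, 2023.

[5] T. Kargin, J. Hajar, V. Malik, and B. Hassibi, "Infinite-horizon distributionally robust regret-optimal control," arXiv:2406.07248, 2024.

[6] F. Al Taha and E. Bitar, "Distributionally robust regret optimal control under moment-based ambiguity sets," arXiv:2512.10906, 2025.

[7] A. Martin and G. Belgioioso, "The price of distributional robustness in linear quadratic control," arXiv:2609.17113, 2026.

[8] L.-B. Fiechtner and J. Blanchet, "Distributionally robust regret in linear-quadratic control," arXiv:2612.17705, 2026.

[9] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, vol. 60, 2012.

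[10] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," *Proc. IEEE CDC*, 1984.

[11] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[12] S. Lall and C. Beck, "Error-bounds for balanced model-reduction of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[13] H. Sandberg and A. Rantzer, "Balanced truncation of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] B. Muckenhoupt, "Hardy's inequality with weights," *Studia Math.*, vol. 44, 1972.

[15] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *Proc. ICML*, 2020.

[16] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

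[17] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[18] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, 1992.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
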